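\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\far}{far}
\DeclareMathOperator{\rad}{rad}

\title{Fair Committee Selection under Ordinal Preferences:\\ A Short Proof with Linearly Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit fair $k$-committee selection with the egalitarian objective. The agents lie in a hidden metric space, belong to disjoint groups, and rank one another by distance. From the rankings and a few distance queries, we must choose $k$ agents so that each group meets its quota and no agent is far from the committee.

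Gadekar, Gionis, Thejaswi and Tu [AAMAS'26] proved that distortion $5$ is achievable deterministically with $\bigO(k\log^2 k)$ queries. We give a short, self-contained proof of their theorem, which also lowers the number of queries to $19k$. This is optimal up to a constant factor. The simplification comes from enforcing the quotas with the rankings alone. The same proof gives distortion $4+\varepsilon$ with $\bigO(k/\varepsilon)$ queries.
\end{abstract}

\section{Introduction}

A community that elects a committee from among its members often has two aims: everyone should have a representative close to their own position, and each demographic group should hold a guaranteed number of seats. When positions are points of a metric space, this is the fair $k$-center problem~\cite{kleindessner}. In an election, however, the metric is hidden. Agents can rank one another, but numerical distances are expensive to elicit. The resulting loss is measured by \emph{distortion}~\cite{procaccia,anshelevich}, which compares the elected committee with the best one for the true metric.

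Burkhardt et al.~\cite{burkhardt} studied this setting without quotas. They obtained distortion $2$ with $(k^2-k)/2$ distance queries and distortion $4$ with $2k$ queries. They also showed that any constant distortion requires $\Omega(k)$ queries~\cite[Theorem~5.1]{burkhardt}. Gadekar, Gionis, Thejaswi and Tu~\cite{gadekar} added the quotas. Their main theorem gives a deterministic algorithm with distortion $5$ and $\bigO(k\log^2k)$ queries. They also obtain distortion $3$ with $2k^2$ queries.

\paragraph{Our contributions.}
We prove the main theorem of~\cite{gadekar} by a simpler route, and in a stronger form.
\begin{itemize}
\item We give a deterministic polynomial-time algorithm with distortion $5$ that makes at most $19k$ queries (Theorem~\ref{thm:main}). The only outside fact in the proof is that maximum bipartite matching can be solved in polynomial time.
\item Changing one parameter gives distortion $4+\varepsilon$ with $\bigO(k/\varepsilon)$ queries, and $2+\varepsilon$ when there are no quotas (Corollary~\ref{cor:eps}). The latter answers a question of Burkhardt et al.~\cite[Section~3.2]{burkhardt}, who asked whether subquadratically many queries allow distortion below $4$.
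\end{itemize}

\subsection{Our techniques}

The algorithm of~\cite{gadekar} takes the approximate farthest-first traversal of~\cite{burkhardt}, selects a prefix of it, and matches the centers of that prefix to groups within some distance $\lambda$. Most of the work lies in finding the prefix and $\lambda$. The prefix comes from a binary search on a monotone predicate, and $\lambda$ from a weighted median-of-medians search. Each step of either search runs further binary searches in the rankings to build a bipartite graph.

We need no threshold $\lambda$, and hence none of these searches. The \emph{cell} of a center is the set of agents who prefer it to all other centers. We take the longest prefix for which some feasible committee has a member in every cell, and output that committee. This step makes no queries, because the rankings determine the cells. The committee costs at most twice as much as the prefix. The prefix is cheap because the optimal committee misses a cell of the next prefix, which forces two centers to be close. Altogether, if each step of the traversal is within a factor $c$ of the farthest choice, the distortion is at most $4c$.

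The traversal of~\cite{burkhardt} has $c=2$, whereas we need $c=5/4$. We replace it with repeated sweeps over the cells, each of which reduces the largest radius by a factor $c$. Centers that have been present for a constant number of sweeps are so far apart that a new center can disturb at most one of their cells. Thus the number of queries is constant per center on average.

\subsection{Further related work}

Several of our ingredients are known. Farthest-first traversal was applied to $k$-center by Gonzalez~\cite{gonzalez}. Burkhardt et al.~\cite{burkhardt} observed that one query reveals the radius of a cell, and they save queries by reusing earlier answers; see also Pulyassary and Swamy~\cite{pulyassary}. Har-Peled and Mendel~\cite{harpeled} divide the traversal into phases of geometrically decreasing radius, and use the fact that a new center takes points only from nearby centers. Eppstein, Har-Peled and Sidiropoulos~\cite{eppstein} build approximate traversals from nets at geometrically decreasing scales. Our sweeps are an ordinal version of their construction.

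For fair $k$-center with known distances, Kleindessner, Awasthi and Morgenstern~\cite{kleindessner} exchange centers for other points of their cells, at a loss of a factor $2$, and recurse when the exchanges do not suffice. Chen et al.~\cite{chen} choose feasible representatives of disjoint balls by matroid intersection. Jones, Nguyen and Nguyen~\cite{jones} and Chiplunkar, Kale and Ramamoorthy~\cite{chiplunkar} do so by matching, and the idea of taking the longest matchable prefix is from~\cite{jones}. Our rounding combines that idea with the cells of~\cite{kleindessner}. What we add is the observation that this combination needs no distances, together with the linear query bound for the sweeps.

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:warmup} turns a traversal into a fair committee, and Section~\ref{sec:main} computes the traversal with $\bigO(k)$ queries.

\section{Problem Formulation}
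\label{sec:problem}

We use the model of~\cite{gadekar}. Let $(U,d)$ be a metric space on $n$ points, also called agents; distinct agents may be at distance $0$. For nonempty $S\subseteq U$, write $d(u,S)=\min_{s\in S}d(u,s)$ and $\cost(S)=\max_{u\in U}d(u,S)$. Each agent $u$ has a linear order $\succ_u$ on $U$, its \emph{ranking}, such that $v\succ_u w$ implies $d(u,v)\le d(u,w)$.

\begin{definition}[The ordinal fair $k$-center problem]
The input consists of $U$, the rankings, an integer $k\ge1$, a partition of $U$ into groups $G_1,\dots,G_m$, and integer quotas $\alpha_1,\dots,\alpha_m\ge0$. The metric is accessible only through \emph{queries}, each of which returns $d(u,v)$ for a chosen pair $u,v$. A set $S\subseteq U$ is \emph{feasible} if $|S|=k$ and $|S\cap G_i|\ge\alpha_i$ for every $i$. The task is to find a feasible set of small cost.
\end{definition}

We assume that a feasible set exists. We also assume $n>k$, since otherwise $U$ is the only one. Fix a feasible set $S^*$ of minimum cost, and let $\OPT=\cost(S^*)$. An algorithm has \emph{distortion} at most $D$ if, on every instance, it returns a feasible set of cost at most $D\cdot\OPT$.

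\paragraph{Preliminaries.}
Let $T\subseteq U$ be a nonempty set of \emph{centers}. The \emph{cell} of $y\in T$ consists of the agents who rank $y$ first among the members of $T$. The cells are disjoint, cover $U$, and can be computed without queries. If $u$ is in the cell of $y$, then $d(u,y)=d(u,T)$. When a center is added to $T$, the existing cells can only lose points, and those points go to the new cell.

If the cell of $y$ is nonempty, let $\far(y)$ be its last point in the ranking of $y$, and let $\rad(y)=d(y,\far(y))$ be its \emph{radius}. One query gives $\rad(y)$, and the largest radius equals $\cost(T)$.

\begin{definition}[Greedy sequence]
Let $t_1,\dots,t_{k+1}$ be distinct points, and write $T_j=\{t_1,\dots,t_j\}$. For $c\ge1$, the sequence is \emph{$c$-greedy} if
\[
\cost(T_j)\le c\cdot d(t_{j+1},T_j)\qquad\text{for } j=1,\dots,k.
\]
\end{definition}

\section{$4$-Distortion with $\bigO(k^2)$ queries}
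\label{sec:warmup}

We first show how to obtain a committee from a greedy sequence. Call a set of centers \emph{admissible} if some feasible set, its \emph{witness}, meets all of its cells. Testing this is a routine matching of cells to committee seats, which we spell out in Appendix~\ref{app:matching}.

\begin{lemma}
\label{lem:matching}
In polynomial time and without queries, one can decide whether a set of centers is admissible and, if so, find a witness.
\end{lemma}

The next lemma is the whole distortion analysis.

\begin{lemma}
\label{lem:round}
Given a $c$-greedy sequence, let $\ell$ be the largest index such that $T_\ell$ is admissible, and let $S$ be any witness for $T_\ell$. Then $\cost(S)\le4c\cdot\OPT$.
\end{lemma}

\begin{proof}
The set $T_1$ is admissible because its only cell is $U$. The set $T_{k+1}$ is not, because $k$ points cannot meet $k+1$ disjoint cells. So $\ell$ exists, $\ell\le k$, and $T_{\ell+1}$ is not admissible.

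In particular, among the cells of $T_{\ell+1}$, the set $S^*$ misses the cell of some center $y$. Let $s\in S^*$ be nearest to $y$. Then $s$ lies in the cell of another center $y'\in T_{\ell+1}$, so $d(s,y')\le d(s,y)\le\OPT$, and hence $d(y,y')\le2\,\OPT$. Let $t_{j+1}$ be the later of $y$ and $y'$ in the sequence. As $1\le j\le\ell$,
\begin{equation}
\label{eq:prefix}
\cost(T_\ell)\le\cost(T_j)\le c\cdot d(t_{j+1},T_j)\le c\cdot d(y,y')\le2c\cdot\OPT.
\end{equation}
Every agent shares a cell of $T_\ell$ with a member of $S$, and both are within $\cost(T_\ell)$ of the center of that cell. Therefore $\cost(S)\le2\cost(T_\ell)\le4c\cdot\OPT$.
\end{proof}

If we query every radius at every step and append $\far(y)$ for a center $y$ of largest radius, we get a $1$-greedy sequence. This already gives distortion $4$ with $k(k+1)/2$ queries.

\section{$5$-Distortion with $\bigO(k)$ queries}
\label{sec:main}

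It remains to compute a $c$-greedy sequence cheaply for a fixed $c>1$. The groups play no part in this.

\subsection{The algorithm}

Algorithm~\ref{alg:sweep} works in \emph{rounds}, the iterations of its outer loop. Both $\far$ and $\rad$ always refer to the cells of the current $T$. Answers are stored: an evaluation of $\rad(y)$ makes a query only if it is the first one for $y$, or if the cell of $y$ has changed since the previous one.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{A $c$-greedy sequence}
\label{alg:sweep}
\KwIn{The rankings, $k$, and a parameter $c>1$.}
\KwOut{A list $T$ of $k+1$ distinct points.}
$T\gets(t_1)$ for an arbitrary $t_1\in U$\;
\While{true}{
  $R\gets\max_{y\in T}\rad(y)$\label{line:max}\;
  \lIf{$R=0$}{extend $T$ arbitrarily to $k+1$ distinct points and \Return $T$}
  \ForEach{$y\in T$ in order, including the centers appended during this loop}{
    \While{$\rad(y)>R/c$\label{line:test}}{
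      append $\far(y)$ to $T$\label{line:add}\;
      \lIf{$|T|=k+1$}{\Return $T$}
    }
  }
}
\end{algorithm}

Let $T^{(p)}$ be the set of centers at the start of round $p$, and let $R_p=\cost(T^{(p)})$ be the value of $R$ in that round. We call an execution of line~\ref{line:add} an \emph{insertion}.

\begin{lemma}
\label{lem:sweep}
Algorithm~\ref{alg:sweep} returns a $c$-greedy sequence within $k$ rounds. Moreover,
\begin{itemize}
\item[(a)] a center inserted in round $p$ is at distance more than $R_p/c$ from all earlier centers;
\item[(b)] $R_{p+1}\le R_p/c$ whenever round $p+1$ takes place.
\end{itemize}
\end{lemma}

\begin{proof}
Just before an insertion we have $d(\far(y),T)=\rad(y)>R_p/c$, which is (a). In particular, the centers are at positive distances from one another, so each lies in its own cell and all the radii evaluated are defined. When the sweep moves past $y$, we have $\rad(y)\le R_p/c$. This stays true because cells only shrink, which proves (b).

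Throughout round $p$ we have $\cost(T)\le R_p$, so by (a) every insertion satisfies the greedy inequality. The inequality is trivial for points added when $R=0$. Finally, $R_{p+1}<R_p$ shows that every completed round inserts a center, and the algorithm stops at the $k$-th insertion at the latest.
\end{proof}

\subsection{Query complexity}

Let $h=\lceil\log_c4\rceil$. We prove the following bound.

\begin{theorem}
\label{thm:queries}
Algorithm~\ref{alg:sweep} makes at most $(2h+5)k$ queries.
\end{theorem}

Call a center \emph{old} in round $p$ if $p>h$ and it belongs to $T^{(p-h)}$, and \emph{young} otherwise. A center is young in at most $h+1$ rounds, and it stays old afterwards.

\begin{lemma}
\label{lem:old}
Each insertion changes the cell of at most one old center.
\end{lemma}

\begin{proof}
Suppose that $t$ is inserted in round $p$. If $t$ takes a point $u$ from the cell of $y$, then $d(u,t)\le d(u,y)\le R_p$, and so $d(t,y)\le2R_p$. Any two centers whose cells change are therefore within $4R_p$ of each other.

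On the other hand, the later of any two old centers was inserted in some round $q\le p-h-1$. By Lemma~\ref{lem:sweep}, their distance exceeds
\[
R_q/c\ \ge\ R_{q+1}\ \ge\ c^hR_p\ \ge\ 4R_p. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
There are at most $k$ insertions, and radii are evaluated only for the first $k$ centers.

Consider the evaluations for young centers. At most $k$ of them are successful tests in line~\ref{line:test}, since each such test causes an insertion. Apart from these, a center is evaluated at most twice per round: once in line~\ref{line:max} and once when its test fails. Young centers thus account for at most $k+2(h+1)k$ queries.

Now consider the old centers. The first evaluation of each center after it becomes old accounts for at most $k$ queries in total. Any later query for that center requires a change to its cell since the previous evaluation. By Lemma~\ref{lem:old}, there are at most $k$ changes to cells of old centers in the entire run. Old centers thus account for at most $2k$ queries, and the total is at most $(2h+5)k$.
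\end{proof}

\subsection{Putting everything together}

\begin{theorem}
\label{thm:main}
The ordinal fair $k$-center problem has a deterministic polynomial-time algorithm with distortion at most $5$ that makes at most $19k$ distance queries.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:sweep} with $c=5/4$. Test the prefixes of its output using Lemma~\ref{lem:matching}, and return a witness for the longest admissible one. By Lemmas~\ref{lem:sweep} and~\ref{lem:round}, this takes polynomial time and gives a feasible set of cost at most $4c\cdot\OPT=5\,\OPT$. Only Algorithm~\ref{alg:sweep} makes queries. Since $(5/4)^6<4<(5/4)^7$, we have $h=7$, and Theorem~\ref{thm:queries} gives the bound $19k$.
\end{proof}

\begin{corollary}
\label{cor:eps}
For every $\varepsilon\in(0,1]$, distortion $4+\varepsilon$ is achievable deterministically with $\bigO(k/\varepsilon)$ queries. If all quotas are zero, so is distortion $2+\varepsilon$.
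\end{corollary}

\begin{proof}
Use the same algorithm with $c=1+\varepsilon/4$, for which $h=\bigO(1/\varepsilon)$. If all quotas are zero, return $T_k$ instead. It is feasible, and $\cost(T_k)\le\cost(T_\ell)\le2c\cdot\OPT$ by~\eqref{eq:prefix}.
\end{proof}

\section{Conclusions}

Once a greedy sequence is known, the rankings suffice to turn it into a fair committee of low cost. Together with a direct count of the queries needed for such a sequence, this proves the theorem of Gadekar et al.\ with $\bigO(k)$ queries, matching the lower bound of Burkhardt et al. Our argument does not go below distortion $4$ in the presence of quotas. We leave open whether the distortion $3$ that~\cite{gadekar} attains with $2k^2$ queries can be attained with $\bigO(k)$.

\begin{thebibliography}{99}

\bibitem{anshelevich}
E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl, and P.~Skowron.
Approximating optimal social choice under metric preferences.
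\emph{Artificial Intelligence}, 264:27--51, 2018.

\bibitem{burkhardt}
J.~Burkhardt, I.~Caragiannis, K.~Fehrs, M.~Russo, C.~Schwiegelshohn, and S.~Shyam.
Low-distortion clustering with ordinal and limited cardinal information.
In \emph{AAAI}, 2024. Section and theorem numbers refer to arXiv:2402.04035.

\bibitem{chen}
D.~Z. Chen, J.~Li, H.~Liang, and H.~Wang.
Matroid and knapsack center problems.
\emph{Algorithmica}, 75:27--52, 2016.

\bibitem{chiplunkar}
A.~Chiplunkar, S.~Kale, and S.~N. Ramamoorthy.
How to solve fair $k$-center in massive data models.
In \emph{ICML}, 2020. arXiv:2002.07682.

\bibitem{eppstein}
D.~Eppstein, S.~Har-Peled, and A.~Sidiropoulos.
Approximate greedy clustering and distance selection for graph metrics.
arXiv:1507.01555, 2015.

\bibitem{gadekar}
A.~Gadekar, A.~Gionis, S.~Thejaswi, and S.~Tu.
Fair committee selection under ordinal preferences and limited cardinal information.
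In \emph{AAMAS}, 2026. arXiv:2512.24934.

\bibitem{gonzalez}
T.~F. Gonzalez.
Clustering to minimize the maximum intercluster distance.
\emph{Theoretical Computer Science}, 38:293--306, 1985.

\bibitem{harpeled}
S.~Har-Peled and M.~Mendel.
Fast construction of nets in low-dimensional metrics and their applications.
\emph{SIAM Journal on Computing}, 35(5):1148--1184, 2006.

\bibitem{jones}
M.~Jones, H.~L. Nguyen, and T.~Nguyen.
Fair $k$-centers via maximum matching.
In \emph{ICML}, 2020.

\bibitem{kleindessner}
M.~Kleindessner, P.~Awasthi, and J.~Morgenstern.
Fair $k$-center clustering for data summarization.
In \emph{ICML}, 2019. arXiv:1901.08628.

\bibitem{procaccia}
A.~D. Procaccia and J.~S. Rosenschein.
The distortion of cardinal preferences in voting.
In \emph{Cooperative Information Agents}, 2006.

\bibitem{pulyassary}
H.~Pulyassary and C.~Swamy.
Constant-factor distortion mechanisms for $k$-committee election.
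In \emph{AAAI}, 2025. arXiv:2501.19148.

\end{thebibliography}

\appendix

\section{Omitted proof from Section~\ref{sec:warmup}}
\label{app:matching}

\begin{proof}[Proof of Lemma~\ref{lem:matching}]
Create $k$ seats. For each $i$, reserve $\alpha_i$ of them for members of $G_i$, and leave the rest open to all agents. Join a cell to a seat if the cell contains an agent eligible for that seat. Building this bipartite graph takes no queries. We claim that a witness exists if and only if some matching covers all the cells.

The members of a witness can be assigned to distinct seats for which they are eligible. Choosing one member from each cell then gives such a matching.

Conversely, given such a matching, choose from each cell an agent eligible for its seat. These agents are distinct because the cells are disjoint. Each group $G_i$ now falls short of its quota by at most the number of unmatched seats reserved for it, and $|G_i|\ge\alpha_i$ because the instance is feasible. We can therefore add agents to meet all quotas while keeping the total at most $k$. Adding arbitrary further agents until there are exactly $k$ gives a witness.
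\end{proof}

\end{document}
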